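\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\wt}{wt}

\title{Bandit Multiclass Linear Classification:\\
How Much Randomness Efficient Algorithms Need}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each of $K$ classes is separated from the rest by a hyperplane
with margin $\gamma$. Online classification with bandit feedback then has two
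near-optimal algorithms. One is efficient and makes random guesses. The other
is deterministic and takes exponential time. We prove, under standard
cryptographic assumptions, that efficient algorithms cannot do without the
guesses, and we quantify the randomness they need.
\begin{enumerate}
\item About $K/\gamma^2$ random bits suffice for the optimal mistake bound.
With $\gamma^{-2+\varepsilon}$ bits and $K=\gamma^{-\varepsilon}$ classes, an
adaptive adversary makes any efficient algorithm err in all but
$2\gamma^{-2+\varepsilon}$ rounds of any polynomial horizon.
\item With no random bits, the logarithm of the best mistake bound of an
efficient algorithm is $\min\{K,\gamma^{-2/5}\}$, up to factors
polylogarithmic in $1/\gamma$. We give an algorithm that attains it.
\item If examples may belong to no class, two classes already exhibit the gap.
Over $T$ rounds, the best number of avoidable mistakes with $r\le T/4$ random
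bits is $\min\{T,T/(\gamma^2r)\}$, up to a factor $\gamma^{-\varepsilon}$.
\end{enumerate}
\end{abstract}

\section{Introduction}

In \textsc{Online Multiclass Linear Classification with Bandit Feedback}
\citep{KST}, a learner labels a stream of feature vectors supplied by an
adversary. It is told whether each label was right, and nothing more. Its goal
is to make few mistakes.

\begin{framed}
\noindent\textbf{Protocol 1.} In each round $t=1,\dots,T$:
\begin{enumerate}
\item The adversary fixes $x_t$ in the unit ball of $\R^d$ and a label
$y_t\in\{1,\dots,K\}$, and shows $x_t$.
\item The learner names a class $\widehat y_t\in\{1,\dots,K\}$.
\item The learner is told $\ind{\widehat y_t\ne y_t}$.
\end{enumerate}
\end{framed}

\citet{BPS} identified a condition under which this problem is easy. The
examples are \emph{strongly linearly separable} if a single hyperplane separates
each class from all the others with margin $\gamma$. Their algorithm runs one
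Perceptron per class and guesses at random when no Perceptron claims the
example. It makes $O(K/\gamma^2)$ mistakes in expectation, which they show is
optimal.

Statistically, the guesses are almost worthless: a deterministic algorithm makes
only $O(K\log K/\gamma^2)$ mistakes \citep{AL,DH}. That algorithm takes
exponential time, however. The usual method of derandomization, trying every
seed of a pseudorandom generator, is unavailable because only one run receives
feedback. This leaves a basic question about exploration. Is guessing merely
convenient, or does it do computational work that nothing else can do?

We show that it is indispensable. Assume that Learning with Errors (LWE) is hard
for polynomial-size circuits. Then for every efficient deterministic algorithm
there are strongly separable sequences, of any polynomial length, on which
\emph{every} prediction is wrong.

The guesses cannot even be made from a substantially shorter seed. The algorithm
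of \citet{BPS} needs $O(K\log K\,(\gamma^{-2}+\log T))$ random bits
(Theorem~\ref{thm:bits-upper}). An efficient algorithm with
$r\le\gamma^{-2+\varepsilon}$ bits can be held to $2r$ correct predictions,
whatever its seed (Theorem~\ref{thm:bits-lower}). This holds for
$K\ge\gamma^{-\varepsilon}$ under LWE, and for a large constant $K$ if local
pseudorandom generators with polynomial stretch exist.

We then determine what determinism costs. A deterministic kernel algorithm that
learns only from its mistakes makes at most $2^{O(\Lambda\log^3(1/\gamma))}$ of
them, where $\Lambda=\min\{K,\gamma^{-2/5}\}$. If LWE is exponentially hard,
every efficient deterministic algorithm makes $2^{\Omega(\Lambda/\log\Lambda)}$
(Corollary~\ref{cor:tight}).

In Section~\ref{sec:two} we allow outliers, which belong to no class. Two classes
then suffice for a superpolynomial gap, and there is a nearly exact rate of
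exchange between random bits and mistakes (Theorem~\ref{thm:two}).

The results have three limits. Without outliers, the lower bounds need more than
a few classes, and we do not settle $K=3$. Our upper and lower bounds on the
number of bits differ by a factor of about $K$, so they nearly match only for
small $K$. Finally, for $r>0$ our adversary is adaptive and computationally
unbounded. The algorithm of \citet{BPS} withstands such an adversary, but against
an efficient one a cryptographic generator would shorten its seed. For $r=0$ the
bad sequence is fixed in advance.

\section{Related work}

Without computational limits, bandit feedback multiplies the optimal mistake
bound by $O(K\log K)$ for deterministic learners \citep{AL,DH} and by $O(K)$ for
randomized ones \citep{FHMM}. \citet{CM} show that deterministic learners also
come close to randomized ones in the related apple tasting problem. Our lower
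bounds are therefore purely computational.

Randomness is known to be necessary in other settings. \citet{Li} separates
deterministic from randomized online learners by the number of oracle calls they
make. \citet{CKMSST} show that adaptive data analysis needs many random bits, even
for mechanisms with unlimited time. \citet{ILW} give conditional evidence that
range avoidance, which a random guess solves, has no efficient deterministic
algorithm. We know of no earlier computational lower bound on the randomness
needed for bandit classification.

Our hard examples come from work on PAC learning. \citet{KSh} expressed
decryption in the cryptosystem of \citet{Regev} by quadratic threshold functions,
and \citet{Tiegel} sharpened this approach. \citet{DV} expressed local generators
by halfspaces. We adapt both encodings. In those papers the learner is never told
which halfspace contains an example, and this is the source of hardness. Here it
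can find out by guessing, so the adversary must prevent nearly every guess from
succeeding. The use of a learner to reject random labels follows \citet{DLS} and
\citet{Vadhan}. Our adversary runs a halving argument on the learner's seeds, with
a small sample in place of the full vote, as in \citet{LY} and \citet{BCGKT}.

Our deterministic algorithm uses the rational kernel, as \citet{BPS} do, and
scores that sum to zero, as in \citet{FK}. Its analysis uses Chebyshev polynomials
and the construction of \citet{Newman}, following \citet{BRS}, \citet{KSe} and
\citet{BPS}. The exponent $2/5$ comes from applying one construction to the
classes with short weight vectors and the other to the rest.

\section{Notions of separability, efficiency and hardness}

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. Throughout, $K\ge2$ and
$0<\gamma\le1/2$. The label $\bot$ marks an outlier. It is permitted only where
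we say so.

\begin{definition}[Strong linear separability]
Examples $(x_t,y_t)$ with $\norm{x_t}\le1$ and $y_t\in[K]\cup\{\bot\}$ are
\emph{strongly separable with margin $\gamma$} if there are $w_1,\dots,w_K$ with
$\sum_i\norm{w_i}^2\le1$ such that, for all $t$ and all $i\in[K]$,
\[
\ip{w_i}{x_t}\ge\gamma/2\ \text{ if } y_t=i,
\qquad
\ip{w_i}{x_t}\le-\gamma/2\ \text{ if } y_t\ne i .
\]
\end{definition}

An algorithm is given $K,d,\gamma,T$. It \emph{uses $r$ random bits} if it is
deterministic once a uniform seed in $\{0,1\}^r$ is fixed. It is \emph{efficient}
if its running time is polynomial in $K,d,1/\gamma,T$ and the bit length of the
examples. By adding a clock, we may assume that it makes a prediction on every
input, separable or not.

The adversary knows the algorithm and sees its past predictions, but not its seed.
It is \emph{$\gamma$-legal} if every run produces a sequence that is strongly
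separable with margin $\gamma$.

A circuit \emph{distinguishes} two distributions if its acceptance probabilities
on them differ by more than $1/3$. For each $n$, fix a prime $q\in[n^2,2n^2]$.
LWE samples share a uniform secret $s\in\Z_q^n$. Each has the form
$(a,\ip as+e \bmod q)$, where $a\in\Z_q^n$ is uniform and $e$ is a centered
Gaussian of standard deviation $n$, rounded to an integer.

\begin{assumption}[LWE]
Call LWE \emph{$H$-hard} if, for all large $n$, no circuit of size $H(n)$
distinguishes at most $H(n)$ LWE samples from uniform elements of $\Z_q^{n+1}$.
\emph{Polynomial LWE} states that this holds for every polynomial $H$.
\emph{Exponential LWE} states that it holds for $H(n)=2^{c_0n}$, for some $c_0>0$.
\end{assumption}

These parameters are covered by the quantum reduction of \citet{Regev} from
worst-case lattice problems with polynomial approximation factors.

The second assumption concerns the generator of \citet{Goldreich}. It is the
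assumption of \citet{DV}, stated for circuits.

\begin{assumption}[Local generators]
\label{as:local}
For every integer $p>1$ there are $k$ and $P:\{0,1\}^k\to\{0,1\}$ with the
following property. Draw a uniform $s\in\{0,1\}^n$ and $n^p$ independent uniform
tuples $(i_1,\dots,i_k)$ of distinct indices in $[n]$. For every polynomial $H$
and all large $n$, no circuit of size $H(n)$ distinguishes the tuples labeled by
$P(s_{i_1},\dots,s_{i_k})$ from the tuples labeled by independent uniform bits.
\end{assumption}

\section{Algorithms for strongly linearly separable data}

We first record how much randomness the algorithm of \citet{BPS} needs. Both
theorems of this section are proved in Appendix~\ref{app:upper}.

\begin{framed}
\noindent\textbf{Algorithm 1} \citep{BPS}. Start with $v_1=\dots=v_K=0$.
In round $t$:
\begin{enumerate}
\item If $\ip{v_i}{x_t}\ge0$ for some $i$, predict the least such $i$. If it is
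wrong, subtract $x_t$ from $v_i$.
\item Otherwise \emph{guess} a class $i$. If it is right, add $x_t$ to $v_i$.
\end{enumerate}
\end{framed}

\begin{theorem}[Randomness upper bound]
\label{thm:bits-upper}
Algorithm~1 can be run with $O(K\log K\,(\gamma^{-2}+\log T))$ random bits so
that it makes $O(K/\gamma^2)$ mistakes in expectation against every
$\gamma$-legal adversary.
\end{theorem}

Our deterministic algorithm remembers, for each class, the examples on which it
predicted that class wrongly. It predicts the class whose past failures least
resemble the current example. Resemblance is measured by the rational kernel
$\kappa(x,x')=1/(1-\frac12\ip x{x'})$.

\begin{framed}
\noindent\textbf{Algorithm 2.} Start with empty lists $J_1,\dots,J_K$.
In round $t$:
\begin{enumerate}
\item Predict the least $i$ that minimizes $\sum_{x\in J_i}\kappa(x,x_t)$.
\item If it is wrong, append $x_t$ to $J_i$.
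\end{enumerate}
\end{framed}

\begin{theorem}[Deterministic mistake upper bound]
\label{thm:det-upper}
Let $L=\lceil\log(2/\gamma)\rceil$. Algorithm~2 is efficient. On any sequence that
is strongly separable with margin $\gamma$, its number of mistakes is at most
\[
2^{O\left(\log K\,\cdot\,\min\{KL^2,\ (L/\gamma)^{2/5}\}\right)} .
\]
\end{theorem}

\section{From pseudorandom labels to mistakes}

Throughout this section $d=\lceil\gamma^{-2}\rceil$ and $K\le1/(2\gamma^2)$. The
second condition is mild, since strong separability forces
$\norm{w_i}\ge\gamma/2$ and hence $K\le4/\gamma^2$. The following is our main
result.

\begin{theorem}[Randomness lower bound]
\label{thm:bits-lower}
Fix $\varepsilon\in(0,1)$ and $c\ge1$. Suppose that either
\begin{enumerate}
\item polynomial LWE holds and $K\ge\gamma^{-\varepsilon}$, or
\item Assumption~\ref{as:local} holds and $K$ is at least a constant
$K(\varepsilon,c)$.
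\end{enumerate}
For every efficient algorithm $\calA$, all small enough $\gamma$ and all
$T\le\gamma^{-c}$, the following holds. If $\calA$ uses
$r\le\gamma^{-2+\varepsilon}$ random bits, then some $\gamma$-legal adversary
forces at least $T-2r$ mistakes, for every value of the seed.
\end{theorem}

A stronger assumption gives much longer horizons.

\begin{theorem}[Mistake lower bound for long horizons]
\label{thm:exp-lower}
Assume exponential LWE. For every efficient algorithm $\calA$ there is $c>0$ with
the following property. Suppose that $\calA$ uses $r$ random bits and
\[
\Lambda=\min\bigl\{K,\ ((2r+1)\gamma^2)^{-1/5}\bigr\}\ge2,
\qquad
1/\gamma\le T\le2^{c\Lambda/\log\Lambda}.
\]
Then some $\gamma$-legal adversary forces at least $T-2r$ mistakes, for every
value of the seed.
\end{theorem}

For example, let $T$ be a large power of $1/\gamma$ and $K=\lceil\log^2T\rceil$.
Then $O(\gamma^{-2}\log^3T)$ bits give the optimal mistake bound, while
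$\gamma^{-2}/\log^6T$ bits leave almost every prediction wrong. Setting $r=0$ and
comparing with Theorem~\ref{thm:det-upper} gives the following.

\begin{corollary}[The price of determinism]
\label{cor:tight}
Let $\log^2(1/\gamma)\le K\le1/(2\gamma^2)$ and $\Lambda=\min\{K,\gamma^{-2/5}\}$.
On sequences that are strongly separable with margin $\gamma$, Algorithm~2 makes
at most $2^{O(\Lambda\log^3(1/\gamma))}$ mistakes. Under exponential LWE, for
every efficient deterministic algorithm and all small enough $\gamma$, there is
such a sequence of length $2^{\Omega(\Lambda/\log\Lambda)}$ on which the algorithm
is never right.
\end{corollary}

\subsection{Proof of Theorems~\ref{thm:bits-lower} and~\ref{thm:exp-lower}}

\paragraph{Overview.}
We color the classes with two colors so that the color of an example is
pseudorandom, although its class is given by hyperplanes. Against a deterministic
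learner, the adversary shows only examples on which the learner would predict the
wrong color. The feedback is then always the same, so the interaction can be
simulated without the secret key.

Against a randomized learner, the adversary does the same to the majority vote of
the seeds that are still possible. The learner can be right only by deviating from
that vote, and each deviation eliminates a constant fraction of the seeds. Two
difficulties remain. The vote has exponentially many members, so we replace it by
a small committee that represents it on every possible future. Choosing the
committee is an inefficient computation that could expose the key, so after each
deviation we move to a new key in new coordinates. The norm constraint pays for
almost $1/\gamma^2$ keys.

\begin{definition}[Source]
\label{def:source}
Let $k\le d_0\le\gamma_0^{-2}$, and let $X$ be the set of vectors in
$\{0,1/k\}^{d_0}$ of norm at most one, each encoded by $d_0$ bits. A
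\emph{source} with $K_0$ classes, margin $\gamma_0$, length $m$ and security $S$
consists of an onto coloring $\chi:[K_0]\to\{0,1\}$ and two distributions
$\calD,\calD_0$ on sequences $(x_j,b_j)_{j\le m}$ in $X\times\{0,1\}$, such that:
\begin{enumerate}
\item With probability at least $9/10$ under $\calD$, there are labels
$y_j\in[K_0]$ with $\chi(y_j)=b_j$ for which $(x_j,y_j)_{j\le m}$ is strongly
separable with margin $\gamma_0$.
\item Under $\calD_0$, the string $(b_j)_{j\le m}$ is uniform and independent of
$(x_j)_{j\le m}$.
\item No circuit of size $S$ distinguishes $\calD$ from $\calD_0$.
\end{enumerate}
\end{definition}

The next lemma is proved in Appendix~\ref{app:sources}.

\begin{lemma}[Existence of sources]
\label{lem:sources}
The following hold for all large $n$.
\begin{enumerate}
\item Suppose LWE is $H$-hard, $m\le2^n/10$ and $S+mn^3\le H(n)$. Let
$\ell=(n+1)\lceil\log q\rceil$. There is a source of length $m$ and security $S$
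with $K_0=2\ell+1$, $d_0=4\ell^2$ and $\gamma_0=\ell^{-5/2}/50$.
\item Under Assumption~\ref{as:local}, for each $p$ and the corresponding $k$,
there is a source of any length $m\le n^p$ and any fixed polynomial security with
$K_0=2^k$, $d_0=kn$ and $\gamma_0=(k^32^kn)^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Contradicting a circuit]
\label{lem:reject}
There is an absolute constant $C$ with the following property. Let $T'\le T$, and
let $g:\bigcup_{t=1}^{T'}X^t\to\{0,1\}$ be computed on each $X^t$ by a circuit of
size $\sigma$. Given a source of length $2T$ and security $CT^2(\sigma+d_0)$,
there is a sequence $(x_t,y_t)_{t\le T'}$ in $X\times[K_0]$, strongly separable
with margin $\gamma_0$, such that
\[
\chi(y_t)\ne g(x_1,\dots,x_t)\qquad\text{for all }t\le T'.
\]
\end{lemma}

\begin{proof}
Consider the following test. Scan the $2T$ pairs in order, maintaining a list of
kept vectors. Keep the pair $(x,b)$ if the value of $g$ on the list followed by
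$x$ differs from $b$. Accept as soon as $T'$ pairs have been kept. The test has a
circuit of size $O(T^2(\sigma+d_0))$.

Under $\calD_0$, each scanned pair is kept with probability $1/2$, independently
of the earlier decisions. So the test accepts with probability at least $1/2$.
Under $\calD$ it therefore accepts with probability at least $1/6>1/10$. Hence some
accepted sequence has the labels promised by part~1 of
Definition~\ref{def:source}. Its kept examples form the required sequence.
\end{proof}

\begin{lemma}[Small committee]
\label{lem:committee}
Let $V$ be a finite nonempty set, and let
$g_\rho:\bigcup_{t=1}^{T'}X^t\to\{0,1\}$ for each $\rho\in V$, where $T'\le T$.
There is a multiset of $N=13(d_0T+2)$ elements of $V$ whose majority vote $g$
satisfies
\[
|\{\rho\in V: g_\rho(\xi)\ne g(\xi)\}|\le\tfrac23|V|
\qquad\text{for every input }\xi .
\]
\end{lemma}

\begin{proof}
Draw $N$ independent uniform elements of $V$. There are at most $2^{d_0T+1}$
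inputs. By Hoeffding's inequality, the probability that on some input the sample
mean of $g_\rho$ differs from its mean over $V$ by more than $1/6$ is at most
$2^{d_0T+2}e^{-N/18}<1$. Fix a sample for which this does not happen. On every
input at most half of the sample disagrees with $g$, and so at most a
$\frac12+\frac16$ fraction of $V$ does.
\end{proof}

To use several keys, divide the coordinates into blocks of size $d_0$ and one
additional coordinate. Let $\iota_\beta(x)$ be the vector with $x/2$ in block
$\beta$, with $1/2$ in the additional coordinate, and with zeros elsewhere. It
lies in the unit ball.

\begin{lemma}[Combining blocks]
\label{lem:blocks}
Let $K'\le K$. Consider sequences with labels in $[K']\cup\{\bot\}$, one for each
block. Suppose that at most $A$ of them are strongly separable with margin
$\gamma_0$ as $K'$-class sequences, and that all the others consist of outliers.
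If $32A\gamma^2\le\gamma_0^2$ and $2K\gamma^2\le1$, then their images under the
maps $\iota_\beta$ together form a $K$-class sequence that is strongly separable
with margin $\gamma$.
\end{lemma}

\begin{proof}
Let $w^\beta_i$ be the separating vectors of block $\beta$. Put $w_i^\beta=0$ if
$i>K'$ or if the block consists of outliers. Let $w_i$ have
$(4\gamma/\gamma_0)w_i^\beta$ in block $\beta$ and $-\gamma$ in the additional
coordinate. Then
\[
\ip{w_i}{\iota_\beta(x)}=\frac{2\gamma}{\gamma_0}\ip{w_i^\beta}x-\frac\gamma2 .
\]
This is at least $\gamma/2$ if $x$ has label $i$, and at most $-\gamma/2$
otherwise. Finally,
$\sum_i\norm{w_i}^2\le16A\gamma^2/\gamma_0^2+K\gamma^2\le1$.
\end{proof}

Say that an algorithm has \emph{cost} $\tau$ if, on examples of the form
$\iota_\beta(x)$, each prediction is computed from the seed, the examples and the
past feedback by a circuit of size $\tau$. An efficient algorithm has cost
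polynomial in $K,d,1/\gamma,T$.

\begin{theorem}[Reduction]
\label{thm:reduction}
There is an absolute constant $C_0$ with the following property. Let $\calA$ have
cost $\tau$ and use $r$ random bits. Suppose there is a source of length $2T$ and
security $(\tau KdT)^{C_0}$ with
\[
K_0\le K\qquad\text{and}\qquad32(2r+1)\gamma^2\le\gamma_0^2 .
\]
Then some $\gamma$-legal adversary allows $\calA$ at most $2r$ correct
predictions, for every value of the seed.
\end{theorem}

\begin{proof}
Give color $0$ to the classes above $K_0$. Since
$(2r+1)d_0\le1/(32\gamma^2)\le d-1$, there is room for $2r+1$ blocks. The
adversary works in phases, and phase $\beta$ uses block $\beta$.

At the start of a phase, let $T'$ be the number of remaining rounds. Let $V$ be
the set of seeds that reproduce all predictions so far, given the examples and
feedback so far. It contains the true seed. For $\rho\in V$ and $t\le T'$, continue
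the run of $\calA$ with seed $\rho$ on
$\iota_\beta(x_1),\dots,\iota_\beta(x_t)$, reporting every new prediction as
wrong. Let $g_\rho(x_1,\dots,x_t)$ be the color of the last prediction.

Let $g$ be the vote from Lemma~\ref{lem:committee}. After hard-wiring the history
and the $O(dT)$ seeds of the committee, $g$ has circuits of size polynomial in
$\tau KdT$. For a suitable $C_0$, Lemma~\ref{lem:reject} therefore gives a sequence
$(x_t,y_t)_{t\le T'}$. The adversary plays $(\iota_\beta(x_t),y_t)$ for
$t=1,2,\dots$. Call step $t$ a \emph{deviation} if the prediction of $\calA$ has
a color other than $g(x_1,\dots,x_t)$. The phase ends after its first deviation,
or when the game ends.

At a step that is not a deviation, the prediction and $y_t$ have different
colors, so the prediction is wrong. Thus up to the deviation the feedback is
exactly the feedback used to define $g_\rho$. If step $t$ is a deviation, every
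seed $\rho$ that remains consistent satisfies
$g_\rho(x_1,\dots,x_t)\ne g(x_1,\dots,x_t)$. By Lemma~\ref{lem:committee}, at most
$\frac23|V|$ seeds remain.

There are $2^r$ seeds at first, and at least one always remains. So there are at
most $r/\log(3/2)\le2r$ deviations, and hence at most $2r$ correct predictions
and at most $2r+1$ phases. Lemma~\ref{lem:blocks} with $A=2r+1$ shows that the
adversary is $\gamma$-legal.
\end{proof}

Theorems~\ref{thm:bits-lower} and~\ref{thm:exp-lower} follow by applying
Theorem~\ref{thm:reduction} to the sources of Lemma~\ref{lem:sources}. The
parameters are chosen in Appendix~\ref{app:parameters}.

\section{Two classes with outliers}
\label{sec:two}

Now let $K=2$ and allow the label $\bot$. Both predictions are wrong on an
outlier, so we count only \emph{avoidable} mistakes, those in rounds with
$y_t\ne\bot$. A block of outliers costs the adversary no norm. It can therefore
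use such blocks to exhaust the learner's randomness, and the number of bits
needed grows linearly with the horizon.

\begin{theorem}[Mistakes against random bits]
\label{thm:two}
Consider two classes with outliers, and let $T\ge4$.
\begin{enumerate}
\item A deterministic, inefficient algorithm makes $O(\gamma^{-2}\log T)$
avoidable mistakes against every $\gamma$-legal adversary.
\item For $r\ge20\log^2T$, an efficient algorithm with $r$ random bits makes
$O\bigl(\gamma^{-2}(1+(T/r)\log T)\bigr)$ avoidable mistakes in expectation
against every $\gamma$-legal adversary.
\item Assume polynomial LWE. Fix $\varepsilon\in(0,1)$, $c\ge1$ and an efficient
algorithm. Let $\gamma$ be small enough, $T\le\gamma^{-c}$ and
$d=\lceil T/\gamma^2\rceil$. If the algorithm uses $r\le T/4$ random bits, then
against some $\gamma$-legal adversary its expected number of avoidable mistakes is
at least
\[
\gamma^{\varepsilon}\min\Bigl\{T,\ \frac{T}{\gamma^2(r+1)}\Bigr\}.
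\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:two}.

\appendix

\section{Proofs of Theorems~\ref{thm:bits-upper} and~\ref{thm:det-upper}}
\label{app:upper}

Let $U=\lfloor4/\gamma^2\rfloor$. The first lemma is the argument of \citet{BPS},
stated for nonuniform guesses and with outliers allowed.

\begin{lemma}[Updates and guesses]
\label{lem:guess}
Against a $\gamma$-legal adversary, Algorithm~1 makes at most $U$ updates. Suppose
that, until some stopping time, each guess equals each class with conditional
probability at least $\eta$ given the past. Then the expected number of avoidable
mistakes until that time is at most $U+U/\eta$.
\end{lemma}

\begin{proof}
An update increases $\sum_i\norm{v_i}^2$ by at most $1$ and $\sum_i\ip{v_i}{w_i}$
by at least $\gamma/2$. After $u$ updates, Cauchy--Schwarz gives
$u\gamma/2\le\sqrt u$, so $u\le U$. Every mistake that is not a guess causes an
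update. Every guess in a round with $y_t\ne\bot$ causes one with conditional
probability at least $\eta$, so there are at most $U/\eta$ such guesses in
expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits-upper}]
Form each guess from $\lceil\log K\rceil$ fresh bits, reduced modulo $K$. Each
class has probability at least $1/(2K)$. Let $u=U+1+\lceil4\ln T\rceil$. Provide
bits for $4Ku$ guesses, and guess class $1$ once they are spent.

Fewer than $u$ guesses are ever right. The probability that all bits are spent is
therefore at most
$\Pr[\mathrm{Bin}(4Ku,\frac1{2K})<u]\le e^{-u/4}\le1/T$.
By Lemma~\ref{lem:guess}, the expected number of mistakes is at most $(2K+1)U+1$.
\end{proof}

For Algorithm~2, let $\phi(x)=(2^{-j/2}x^{\otimes j})_{j\ge0}$. On the unit ball,
$\kappa(x,x')=\ip{\phi(x)}{\phi(x')}$ and $\norm{\phi(x)}^2\le2$. Write a
polynomial as $Q(x)=\sum_j\ip{A_j}{x^{\otimes j}}$ with symmetric tensors $A_j$,
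and define its \emph{weight} by $\wt(Q)=\sum_j2^{j/2}\norm{A_j}$. Then
$Q(x)=\ip c{\phi(x)}$ for some $c$ with $\norm c\le\wt(Q)$. The weight is
subadditive. It is also submultiplicative, because tensor products multiply norms
and symmetrization does not increase them. The linear form $\ip wx$ has weight
$\sqrt2\norm w$.

\begin{lemma}[Dominant polynomials bound the mistakes]
\label{lem:dominant}
Suppose that polynomials $Q_1,\dots,Q_K$ of weight at most $W$ satisfy
\begin{equation}
\label{eq:dominant}
Q_y(x)\ge1,\qquad0\le Q_i(x)\le\frac{Q_y(x)}{2K}\quad\text{for }i\ne y,
\end{equation}
on every example $(x,y)$. Then Algorithm~2 makes at most $8K^3W^2$ mistakes.
\end{lemma}

\begin{proof}
Write $Q_i=\ip{c_i}{\phi(\cdot)}$ with $\norm{c_i}\le W$. Let
$\Phi_i=\sum_{x\in J_i}\phi(x)$ and $\Psi_i=\frac1K\sum_j\Phi_j-\Phi_i$, so that
$\sum_i\Psi_i=0$. Suppose that class $i$ is wrongly predicted on $(x,y)$. Each
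$\Psi_j$ then changes by $(\frac1K-\ind{j=i})\phi(x)$.

The prediction rule gives $\ip{\Psi_i}{\phi(x)}\ge0$. Hence
$\sum_j\norm{\Psi_j}^2$ increases by
\[
-2\ip{\Psi_i}{\phi(x)}+\bigl(1-\tfrac1K\bigr)\norm{\phi(x)}^2\le2 .
\]
By \eqref{eq:dominant}, $\sum_j\ip{\Psi_j}{c_j}$ increases by
$\frac1K\sum_jQ_j(x)-Q_i(x)\ge\frac1{2K}$. After $M$ mistakes, Cauchy--Schwarz
gives $M/(2K)\le\sqrt{2M}\sqrt{KW^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det-upper}]
Each round needs at most $T$ kernel evaluations, so the algorithm is efficient.

We construct polynomials satisfying \eqref{eq:dominant}. Let $a_i=\ip{w_i}x$, and
let $h$ be the least integer with $9^h\ge2K$. Fix $\theta>0$. Call class $i$
\emph{heavy} if $\norm{w_i}>\theta$ and \emph{light} otherwise. The set $I$ of
heavy classes has at most $\min\{K,\theta^{-2}\}$ elements.

\emph{Light classes.} The Chebyshev polynomial $\mathsf T_s$ satisfies
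$|\mathsf T_s(z)|\le1$ on $[-1,1]$ and $\mathsf T_s(z)\ge1+s^2(z-1)$ for $z\ge1$
\citep[Appendix~D]{BPS}. Let $s=\lceil2\sqrt{\theta/\gamma}\,\rceil$ and
$G_i=\mathsf T_s(1+a_i/\theta)^{2h}$. On an example of another class,
$a_i\in[-\theta,0]$ and so $0\le G_i\le1$. On an example of class $i$,
$a_i\ge\gamma/2$ and so $G_i\ge9^h\ge2K$. Since $\wt(1+a_i/\theta)\le3$, the
recurrence $\mathsf T_{j+1}(z)=2z\mathsf T_j(z)-\mathsf T_{j-1}(z)$ gives
$\wt(G_i)\le7^{2hs}$.

\emph{Heavy classes.} Let $F(a)=\prod_{j=0}^L(1+2^ja)^{2h}$. For
$a\in[\gamma/2,1]$, every ratio $|1-2^ja|/(1+2^ja)$ is at most $1$. Some $j\le L$
has $2^ja\in[1/2,1]$, and its ratio is at most $1/3$. Therefore
\begin{equation}
\label{eq:newman}
F(a)\ge1,\qquad0\le F(-a)\le\frac{F(a)}{2K}\qquad\text{for }a\in[\gamma/2,1].
\end{equation}
Since $\wt(1\pm2^ja_i)\le2^{j+2}$, we have $\wt(F(\pm a_i))\le2^{h(L+1)(L+4)}$.

\emph{Combining them.} Let $D=\prod_{j\in I}F(-a_j)$, and put
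\[
Q_i=G_iD\quad(i\notin I),
\qquad
Q_i=F(a_i)\prod_{j\in I\setminus\{i\}}F(-a_j)\quad(i\in I).
\]
Consider an example with label $y$. By \eqref{eq:newman} and the bounds on $G_i$,
we have $0\le Q_i\le D$ for $i\ne y$, and $Q_y\ge2KD$. Every factor of $Q_y$ is at
least $1$. Thus \eqref{eq:dominant} holds. By Lemma~\ref{lem:dominant}, the
logarithm of the number of mistakes is
\[
O\Bigl(\log K\cdot\bigl(\min\{K,\theta^{-2}\}L^2+\sqrt{\theta/\gamma}+1\bigr)\Bigr).
\]
The choices $\theta=\gamma$ and $\theta=\gamma^{1/5}L^{4/5}$ give the two bounds.
\end{proof}

\section{Proof of Lemma~\ref{lem:sources}}
\label{app:sources}

\begin{proof}[Proof of part 1]
Given $(a,u)\in\Z_q^{n+1}$, draw a uniform bit $b$. Let $c\in\{0,1\}^\ell$ be the
binary expansion of $(a,\,u+b\lfloor q/2\rfloor\bmod q)$. Put
\[
v=(c,\mathbf 1-c)\in\{0,1\}^{2\ell},\qquad x=(v\otimes v)/\ell ,
\]
and output $(x,b)$. The vector $v$ has exactly $\ell$ ones, so $\norm x=1$. Let
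$\calD$ and $\calD_0$ be the results of applying this map to $m$ LWE samples and
to $m$ uniform samples, respectively.

Under $\calD_0$, the string $c$ is independent of $b$. The map has a circuit of
size at most $n^3$. A circuit of size $S$ distinguishing $\calD$ from $\calD_0$
would therefore contradict $H$-hardness, after the bits $b$ are fixed by
averaging. It remains to check separability.

For large $n$, each error satisfies $|e|\le q/20$ except with probability
$2^{-n}$. With probability at least $9/10$, all $m$ errors do. Define
$\omega\in[0,1)^\ell$ as follows. Its entry for bit $j$ of $a_i$ is the fractional
part of $-2^js_i/q$. Its entry for bit $j$ of the last component is the fractional
part of $2^j/q$. Then $z=\ip\omega c$ lies in $[0,\ell]$ and
\[
z\equiv\frac{e+b\lfloor q/2\rfloor}q\pmod1 .
\]
For $q\ge40$, it follows that $2z$ is within $1/8$ of an integer
$y\in\{0,\dots,2\ell\}$ with $y\equiv b\pmod2$. We take this integer as the class,
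and color the classes by parity.

Let $f_j=\frac14-(2z-j)^2$. Then $f_y\ge1/5$, and $f_j\le-1/5$ for $j\ne y$. The
vector $\mu_j=(2\omega,0)-(j/\ell)\mathbf 1$ has entries in $[-2,2]$, and
$\ip{\mu_j}v=2z-j$. Hence
\[
f_j=\ip{W_j}{v\otimes v},
\qquad
W_j=\frac{\mathbf 1\otimes\mathbf 1}{4\ell^2}-\mu_j\otimes\mu_j .
\]
The $4\ell^2$ entries of $W_j$ are at most $5$ in absolute value, so
$\norm{W_j}\le10\ell$. The vectors $w_j=W_j/(10\ell\sqrt{2\ell+1})$ satisfy
$\sum_j\norm{w_j}^2\le1$. The score $\ip{w_j}x$ has the sign of $f_j$, and its
absolute value is at least $1/(50\ell^2\sqrt{3\ell})\ge\gamma_0/2$.
\end{proof}

\begin{proof}[Proof of part 2]
Encode the tuple $(i_1,\dots,i_k)$ by the vector $x\in\R^{[k]\times[n]}$ that
equals $1/k$ at the positions $(j,i_j)$ and zero elsewhere. Let $\calD$ and
$\calD_0$ be the encodings of the first $m$ labeled tuples in the two cases of
Assumption~\ref{as:local}. The classes are the strings $\pi\in\{0,1\}^k$, and the
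coloring is $P$, which the assumption forces to be onto. Parts~2 and~3 of
Definition~\ref{def:source} are immediate.

Assign $x$ the class $(s_{i_1},\dots,s_{i_k})$. Let $W_\pi$ have entry
$\frac1{2k}-\ind{s_i\ne\pi_j}$ at position $(j,i)$. Then
$\norm{W_\pi}\le\sqrt{kn}$ and
\[
k\ip{W_\pi}x=\tfrac12-|\{j:s_{i_j}\ne\pi_j\}| .
\]
This equals $1/2$ for the class of $x$ and is at most $-1/2$ for every other
class. So the vectors $W_\pi/\sqrt{2^kkn}$ give strong separability with margin
$\gamma_0$.
\end{proof}

\section{Parameters for Theorems~\ref{thm:bits-lower} and~\ref{thm:exp-lower}}
\label{app:parameters}

For the LWE source $\ell=\Theta(n\log n)$, and the two displayed conditions of
Theorem~\ref{thm:reduction} read
\begin{equation}
\label{eq:conditions}
2\ell+1\le K,\qquad80000\,\ell^5(2r+1)\gamma^2\le1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:bits-lower}]
We have $(2r+1)\gamma^2\le3\gamma^\varepsilon$. The required length and security
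are bounded by a fixed polynomial in $1/\gamma$.

In case~1, take $n=\lfloor\gamma^{-\varepsilon/6}\rfloor$. Then
\eqref{eq:conditions} holds for small $\gamma$. The length and security are
polynomial in $n$, so Lemma~\ref{lem:sources} supplies the source.

In case~2, take $n=\lfloor\gamma^{-\varepsilon/2}\rfloor$ and
$p=\lceil2c/\varepsilon\rceil+1$. Let $K(\varepsilon,c)=2^k$ for the corresponding
$k$. For small $\gamma$ we have $2T\le n^p$ and
$96\gamma^\varepsilon\le(k^32^kn)^{-1}=\gamma_0^2$. Lemma~\ref{lem:sources} again
supplies the source.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp-lower}]
Since $T\ge1/\gamma\ge2$, making $c$ small lets us assume that $\Lambda$ exceeds
any given constant. Take the largest $n$ with $\ell\le\Lambda/10$. Then
$n=\Omega(\Lambda/\log\Lambda)$, and \eqref{eq:conditions} holds because
$\Lambda\le K$ and $\Lambda^5(2r+1)\gamma^2\le1$.

As $1/\gamma\le T$, the quantities $K,d,\tau$ are polynomial in $T$. The required
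security is thus at most $T^{C_1}$, where $C_1$ depends only on $\calA$. For small
enough $c$, we have $T^{C_1}+2Tn^3\le2^{c_0n}$ and $2T\le2^n/10$. So
Lemma~\ref{lem:sources} supplies the source.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}
\label{app:two}

\begin{proof}[Proof of part 1]
We use the experts of \citet{BDPS}. For each $E\subseteq[T]\times\{1,2\}$ with
$|E|\le U$, an expert runs two binary Perceptrons. In round $t$ it reports their
two outputs, except that when $(t,i)\in E$ it reverses output $i$ and updates
Perceptron $i$ accordingly. It \emph{names} class $i$ if only its $i$th report is
positive. There are at most $(2T+1)^U$ experts.

By the calculation in Lemma~\ref{lem:guess}, two Perceptrons that are given the
true labels make at most $U$ mistakes in total. Hence some expert names $y_t$
whenever $y_t\ne\bot$, and names nothing otherwise.

Start every expert with weight $1$, and predict the class named by the larger
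total weight. After a wrong prediction, delete the experts that named it and
double the weights of those that named the other class. The total weight never
increases. The correct expert is never deleted, and its weight doubles at every
avoidable mistake. So there are at most $U\log(2T+1)$ such mistakes.
\end{proof}

\begin{proof}[Proof of part 2]
Let $G=\lfloor r/(2\log T)\rfloor\ge8\log T$, and let $h$ be the least positive
integer with $2^h\ge8T/G$. Run Algorithm~1 with the following rule for guesses.
Draw a waiting time $j$ uniformly from $[2^h]$. Let the next $j-1$ guesses be
class $1$, and let the $j$th be a uniform class. Then draw a new waiting time and
repeat. Bits for $G$ repetitions are available, since $G(h+1)\le2G\log T\le r$.
Afterwards always guess class $1$.

While the bits last, each guess is the uniform one with conditional probability at
least $2^{-h}$. So Lemma~\ref{lem:guess} applies with $\eta=2^{-h-1}$.

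Each waiting time exceeds $2^{h-1}$ with probability $1/2$. Except with
probability $e^{-G/8}\le1/T$, at least $G/4$ of them do. Their sum then exceeds
$T$, and the bits last to the end. The expected number of avoidable mistakes is
at most $U(1+2^{h+1})+1$, and $2^h\le\max\{2,16T/G\}$.
\end{proof}

\begin{proof}[Proof of part 3]
Use the LWE source with $n=\lfloor\gamma^{-\varepsilon/7}\rfloor$. The length $2T$
and the security $(\tau KdT)^{C_0}$ are polynomial in $n$. Let
\[
B=2r+1,\qquad A=\min\bigl\{B,\lfloor\gamma_0^2/(32\gamma^2)\rfloor\bigr\}.
\]
For small $\gamma$, we have $A\ge1$ and there is room for $B$ blocks. Give the
predictions $1$ and $2$ the colors $0$ and $1$.

The adversary runs the phases of Theorem~\ref{thm:reduction}, changing only the
labels. It tosses $B$ independent coins, each showing heads with probability
$A/(2B)$. Phase $\beta$ is \emph{active} if coin $\beta$ shows heads and fewer
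than $A$ earlier coins do. In an inactive phase, every label is $\bot$. At the
start of an active phase, the adversary picks uniform source classes $j_1$ of
color $0$ and $j_2$ of color $1$. It relabels them as $1$ and $2$, and relabels
all other source classes as $\bot$. The source vectors $w_{j_1},w_{j_2}$ separate
this block, so the adversary is $\gamma$-legal by Lemma~\ref{lem:blocks}.

Under any of these labelings, a prediction that is not a deviation is wrong. As
before, there are at most $2r$ deviations and at most $B$ phases. Let $n_\beta$
count the steps of phase $\beta$ that are not deviations, with $n_\beta=0$ if the
phase does not occur. Then $\sum_\beta n_\beta\ge T-2r$. Moreover, $n_\beta$ and
the source classes of those steps are determined by the seed and the history
before the phase. They do not depend on coin $\beta$ or on $j_1,j_2$.

In an active phase, each of these steps is an avoidable mistake with probability
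at least $1/K_0$ over the choice of $j_1,j_2$. Let $E_\beta$ be the event that
fewer than $A$ of the first $\beta-1$ coins show heads. The expected number of
avoidable mistakes is at least
\[
\frac A{2BK_0}\,\mathbf E\Bigl[\sum_\beta n_\beta\ind{E_\beta}\Bigr].
\]
By Markov's inequality, with probability at least $1/2$ fewer than $A$ of all $B$
coins show heads, and then every $E_\beta$ holds. The expected number of avoidable
mistakes is therefore at least
\[
\frac{A(T-2r)}{4BK_0}
=\Omega\Bigl(\ell^{-6}\min\Bigl\{T,\ \frac T{\gamma^2(r+1)}\Bigr\}\Bigr).
\]
Since $\ell^6=o(\gamma^{-\varepsilon})$, the claim follows.
\end{proof}

\end{document}
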